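# Scheduling Two-Way Communication in the Three-Player Output-Feedback LQG Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three players control a time-invariant linear system and pass their measurements around a directed ring, so that every measurement is public after two steps. We ask when they should pay for links that run against the ring. The schedule is fixed in advance, and the criterion is the average LQG cost plus a price per use. Under state feedback, the answer is always or never. Under output feedback, both choices can be suboptimal by an arbitrary factor, and the answer depends on how many reverse links are switched together. With all three, it is optimal to use them at equal intervals or not at all. With one or two, and no bound on the input dimensions, we characterize the attainable cost functions up to arbitrarily small error: they are the averages of nonnegative, nonincreasing functions of a sliding window of the schedule. In this case every periodic schedule is optimal for some system and price, and comparing the optimal cost with a threshold is PSPACE-hard. For one or two links we also give a system with scalar inputs and measurements that has no optimal periodic schedule at uncountably many prices. The constructions use disturbances that are correlated across players.

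## I. Introduction

Distributed LQG control is well understood when the information structure is given and partially nested, since linear controllers are then optimal [1]. Lamperski and Doyle [2] solved a three-player state-feedback problem with communication delays. Feyzmahdavian, Gattami and Johansson [3] treated output feedback and correlated disturbances on a directed ring of three players. General strongly connected, quadratically invariant delay patterns were later handled in [4].

Two observations in [3] motivate this paper. The first is numerical: in their example, adding the reverse links improves the cost only slightly. The second is structural [3, Remark 4]: under output feedback, the optimal gain at one time depends on the gain at the previous time. Together they raise a question. *If the reverse links have a price, at which times should they be used?* A reverse message only delivers a measurement one step earlier than the ring would. One might therefore expect each message to have a fixed value, so that the links should be used always or never.

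Communication design has been studied for fixed graphs in [5] and [6], and the latter shows that the cost need not be supermodular in the set of links. You and Zhang [7] study the joint design of sharing and control for partially nested teams over a finite horizon. In sensor scheduling, periodic schedules approximate the optimum [8], and Sturmian words arise in optimal policies for a scalar Kalman filter [9]. There, a skipped measurement is lost, and the error covariance records the loss. Here nothing is lost, and neither Riccati equation depends on the schedule. We know of no earlier result on the form or complexity of optimal long-run schedules in this setting.

Our main contribution is a dichotomy. If all three reverse links are switched together, the optimal cost is

$$
J_c+\inf_{\ell\ge1}\frac{f(\ell)+\gamma}{\ell},
$$

where $J_c$ is the centralized cost, $\gamma$ is the price, and $f(\ell)$ is the excess cost of the $\ell$-step one-way problem. If only one or two are switched, the coupling between gains is never interrupted. We show that it can then imitate any nonnegative, nonincreasing function of a finite window of the schedule. Optimal schedules can also be aperiodic, and the scheduling problem is PSPACE-hard.

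Three ideas are borrowed. Monotone Boolean functions are encoded by linear equations, as in span programs [10]. The optimality of evenly spaced sequences rests on Hajek's convexity argument [11]. The locking of the optimal frequency at rational values parallels the lattice model of Bak and Bruinsma [12].

Section II states the problem, and Section III computes the cost of a schedule. Section IV constructs systems with prescribed costs. The theorems appear in Section V, followed by an example in Section VI and conclusions in Section VII. All proofs are in the Appendix.

### A. Notation

Player indices are taken modulo 3. We write $x(j:k)$ for $x(j),\dots,x(k)$, $[X]_{ij}$ for a block of $X$, and $|x|$ for the Euclidean norm. A *word* is a finite binary sequence, $\tau\tau'$ is a concatenation, and $0^\ell$ is a run of $\ell$ zeros. A function of a word is *nonincreasing* if changing a 0 to a 1 never increases it. The symbols $\vee$ and $\wedge$ denote entrywise maximum and minimum. A term $O(1)$ is bounded uniformly in the horizon and the schedule.

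## II. Problem Formulation

The plant is that of [3]:

$$
\begin{aligned}
x_i(k+1)&=A_{ii}x_i(k)+A_{i,i-1}x_{i-1}(k)+B_iu_i(k)+w_i(k),\\
y_i(k)&=C_ix_i(k)+v_i(k),\qquad i=1,2,3.
\end{aligned}\tag{1}
$$

The stacked matrices are $A$, $B$ and $C$, of which the last two are block diagonal. The noises $w$ and $v$ are independent, zero-mean, white and Gaussian, with covariances $W$ and $V$.

*Reverse link $i$* runs from Player $i+1$ to Player $i$. Fix a nonempty set $\mathcal L\subseteq\{1,2,3\}$ of such links. A *schedule* is a deterministic binary sequence $\sigma(1),\sigma(2),\dots$ known to all players. Link $i$ is *on* at time $k$ if $i\in\mathcal L$ and $\sigma(k)=1$, and *off* otherwise. Player $i$ chooses $u_i(k)$ as a measurable function of

$$
\mathcal I_i(k)=\{y_i(k),\,y_i(k-1),\,y_{i-1}(k-1),\,y(0:k-2)\}\cup\{y_{i+1}(k-1)\text{ if link }i\text{ is on}\}.\tag{2}
$$

The schedule $\sigma\equiv0$ gives the three-player problem of [3]. With all three links, $\sigma\equiv1$ gives one-step delayed sharing.

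The stage cost is $x^TQ_{xx}x+2x^TQ_{xu}u+u^TQ_{uu}u$, and it is positive semidefinite.

**Assumption 1.** The Riccati equations

$$
S=A^TSA+Q_{xx}-L^THL,\qquad P=APA^T+W-KYK^T
$$

have stabilizing solutions $S,P\succeq0$ with $H,Y\succ0$, where

$$
\begin{gathered}
H=B^TSB+Q_{uu},\qquad L=-H^{-1}(B^TSA+Q_{xu}^T),\\
Y=CPC^T+V,\qquad M=PC^TY^{-1},\qquad K=AM.
\end{gathered}
$$

To remove Riccati transients, we take $x(0)\sim\mathcal N(0,P)$, independent of the noises, and use the terminal cost $x(N+1)^TSx(N+1)$. Let $J_N(\sigma)$ be the least expected cost of stages $0,\dots,N$, including the terminal cost, under (2). For a price $\gamma\ge0$, the problem is to minimize

$$
\mathcal J(\sigma)=\limsup_{N\to\infty}\frac1N\Big(J_N(\sigma)+\gamma\sum_{k=1}^N\sigma(k)\Big).\tag{3}
$$

We denote the infimum by $\mathcal J^\star$.

A system satisfying Assumption 1 is called *elementary* if each $y_i$ is scalar, $A$ is block diagonal and nilpotent, and $V,Q_{uu}\succ0$. All our examples are elementary. Their players are coupled only through the noise and the cost.

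## III. Cost Structure

### A. Reduction to a Chain of Gains

Define $\|X\|^2=\mathbf{Tr}\{HXYX^T\}$ and

$$
\alpha_i=[CK]_{i,i+1},\qquad \beta_i=[LB]_{i,i+1},\qquad g_i=[LK]_{i,i+1}.\tag{4}
$$

The centralized cost per step is $J_c=\mathbf{Tr}\{SW\}+\mathbf{Tr}\{HL(P-MYM^T)L^T\}$. The first lemma adapts the decomposition of [3] to a schedule, in coordinates close to those of [4].

**Lemma 1.** *Under Assumption 1,*

$$
J_N(\sigma)=\mathbf{Tr}\{SP\}+(N+1)J_c+\Delta(\sigma(1:N)),\tag{5}
$$

*where*

$$
\Delta(\sigma(1:N))=\min_{F,D}\ \sum_{k=0}^N\|F(k)-LM\|^2+\sum_{k=1}^N\|D(k)\|^2.\tag{6}
$$

*The minimum is over $F(k)=\mathbf{diag}(F_1(k),F_2(k),F_3(k))$ and matrices $D(k)$ such that*

$$
[D(k)]_{i,i+1}=e_i(k):=F_i(k)\alpha_i-\beta_iF_{i+1}(k-1)-g_i\tag{7}
$$

*whenever link $i$ is off at time $k$.*

**Remark 1.** When link $i$ is off, Player $i$ sees $y_{i+1}(k-1)$ only through its trace in $y_i(k)$. The gain $F_i(k)$ must then stand in for the missing gain. What it should reproduce depends on how Player $i+1$ reacted one step earlier. Constraint (7) expresses this, and such constraints can be chained over any length of time.

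### B. Properties of the Excess Cost

**Lemma 2.** *The function $\Delta$ is nonnegative and nonincreasing. There is a constant $\kappa$, depending on the system, such that*

$$
|\Delta(\tau\tau')-\Delta(\tau)-\Delta(\tau')|\le\kappa\tag{8}
$$

*for all words $\tau,\tau'$. Consequently, for each fixed $R\ge1$,*

$$
\Big|\Delta(\sigma(1:N))-\frac1R\sum_{k=0}^{N-1}\Delta(\sigma(k+1:k+R))\Big|\le\frac{\kappa N}{R}+O(1).\tag{9}
$$

## IV. Construction of Systems

### A. Prescribing the Coefficients

The coefficients in (6) and (7) come from two Riccati equations. The ones we need can nevertheless be assigned freely.

**Lemma 3.** *Fix the input dimensions. Let $H\succ0$, a $3\times3$ matrix $Y\succ0$, and $\alpha_2,\beta_1,\beta_2,g_1,g_2$ of matching sizes be given. There are elementary systems with these coefficients, with*

$$
\alpha_1=\alpha_3=0,\qquad\beta_3=0,\qquad g_3=0,\qquad LM=0,
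$$

*and with $J_c$ arbitrarily small.*

For such a system, let $\Omega$ have blocks $\Omega_{ij}=[Y^{-1}]_{i+1,j+1}[H^{-1}]_{ij}$. This is the submatrix of $(Y\otimes H)^{-1}$ that corresponds to the blocks $[D]_{i,i+1}$. Minimizing over the free blocks of $D(k)$ therefore gives

$$
\Delta=\min_F\ \sum_{k=0}^N\sum_{i,j}Y_{ij}F_i(k)^T[H]_{ij}F_j(k)+\sum_{k=1}^Ne_{\mathcal O}(k)^T(\Omega_{\mathcal O\mathcal O})^{-1}e_{\mathcal O}(k),\tag{10}
$$

where $\mathcal O=\mathcal O(k)$ is the set of links that are off. We always take

$$
Y=\begin{bmatrix}1&0&0\\0&1&r\\0&r&1\end{bmatrix},\qquad 0<r<1.\tag{11}
$$

Then $F_1=0$ is optimal. Moreover $\Omega_{13}$, $\Omega_{23}$ and $e_3$ vanish, so link 3 has no effect on the cost.

If $\mathcal L$ has one or two elements, a rotation of the labels gives $1\in\mathcal L$ and $2\notin\mathcal L$. The constraint of link 2 is then always present and carries the memory, while the schedule acts through link 1.

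### B. Vector Inputs

For $\tau\in\{0,1\}^R$, matrices $\Gamma_j$ and vectors $b_j$, define

$$
\hat c(\tau)=\min_z\Big\{\tfrac12|z|^2+\sum_{j=1}^R(1-\tau_j)|\Gamma_jz+b_j|^2\Big\}.\tag{12}
$$

By arranging the gains as a shift register, we make the players face one copy of (12) in every window.

**Lemma 4.** *Let $1\in\mathcal L$ and $2\notin\mathcal L$. For every $\hat c$ of the form (12) and every $\varepsilon>0$, there are an elementary system and a function $c'$ with $\max|c'-\hat c|\le\varepsilon$ such that*

$$
J_N(\sigma)=\sum_{k=0}^{N-1}c'(\sigma(k+1:k+R))+O(1).\tag{13}
$$

**Lemma 5.** *Every nonincreasing function on $\{0,1\}^R$ that vanishes at $(1,\dots,1)$ is a limit of functions of the form (12).*

### C. Scalar Inputs

Now let the inputs be scalar, and choose $\beta_1=0$, $\alpha_2=\beta_2=t$ and

$$
H=\begin{bmatrix}1&\eta&0\\ \eta&1&-r\\0&-r&1\end{bmatrix},\qquad \eta^2+r^2<1.
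$$

Then $\Omega_{11}=(1-r^2-\eta^2)^{-1}$, $\Omega_{22}=\Omega_{11}/(1-r^2)$ and $\Omega_{12}=\eta r\,\Omega_{22}$.

**Lemma 6.** *Let $a=\Omega_{22}+2t^2/(1+r^2)$ and $b=t^2r^2/(1-r^4)$. Then*

$$
\Delta=\max_{\lambda,\mu}\ \sum_{k=1}^N\big(2g_1\lambda_k+2g_2\mu_k-\Omega_{11}\lambda_k^2-2\Omega_{12}\lambda_k\mu_k-a\mu_k^2\big)-b\sum_{k=0}^N(\mu_{k+1}-\mu_k)^2.\tag{14}
$$

*Here $\mu_0=\mu_{N+1}=0$, $\lambda_k=0$ when link 1 is on, and $\mu_k=0$ when link 2 is on.*

Take $1\in\mathcal L$, $2\notin\mathcal L$, $g_2=0$, and positive parameters with

$$
r^2=\tfrac45,\qquad\eta^2=\tfrac16,\qquad t^2=45,\qquad g_1^2=30.
$$

These give $\Omega_{11}=30$, $\Omega_{12}=10\sqrt{30}$, $a=200$ and $b=100$. Maximizing over $\lambda$ and setting $z_k=1-10\mu_k$ yields

$$
\Delta(\tau)=\max_{z:\ z_0=z_{N+1}=1}\ \sum_{k=1}^N\big((1-\tau_k)z_k^2-2(z_k-1)^2\big)-\sum_{k=0}^N(z_{k+1}-z_k)^2.\tag{15}
$$

The maximizer solves

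$$
(3+\tau_k)z_k-z_{k-1}-z_{k+1}=2.\tag{16}
$$

A *height vector* of a word $\tau$ is any $h\in\mathbb Z^{N+1}$ with $h_k-h_{k-1}=\tau_k$. A function $f$ of words can thus be evaluated at height vectors. We call it *submodular in the heights* if

$$
f(h\vee h')+f(h\wedge h')\le f(h)+f(h')
$$

for all height vectors $h,h'$. The function (15) has this property with a margin at every distance.

**Lemma 7.** *Let $\Delta$ be given by (15), let $1\le d\le N$, and put $c_d=4^{-d}/25$. Then*

$$
\Delta-c_d\sum_{i=0}^{N-d}(h_{i+d}-h_i)^2
$$

*is submodular in the heights.*

## V. Main Results

We begin with the cases in which a simple schedule is optimal.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) If all $\alpha_i$ vanish, or all $\beta_i$ vanish, then a constant schedule is optimal. This includes state feedback, where $C=I$, $V=0$ and $W\succ0$.*

*(b) Let $\mathcal L=\{1,2,3\}$ and $f(\ell)=\Delta(0^{\ell-1})$. Then*

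$$
\mathcal J^\star=J_c+\inf_{\ell\ge1}\frac{f(\ell)+\gamma}{\ell}.
$$

*If $\ell$ attains the infimum, it is optimal to use the links once every $\ell$ steps. If no $\ell$ does, it is optimal never to use them.*

*(c) For every $\mathcal L$ and $\varepsilon>0$, there is an elementary system with scalar inputs for which, at price 1, both constant schedules cost at least 1 and some periodic schedule costs at most $\varepsilon$.*

Say that $c:\{0,1\}^R\to[0,\infty)$ *$\varepsilon$-represents* a system if, for all schedules and horizons,

$$
\Big|J_N(\sigma)-\sum_{k=0}^{N-1}c(\sigma(k+1:k+R))\Big|\le\varepsilon N+O(1).
$$

**Theorem 2.** *Let $\mathcal L$ have one or two elements, and let $\varepsilon>0$.*

*(a) Every system satisfying Assumption 1 is $\varepsilon$-represented by some nonincreasing function.*

*(b) Every nonincreasing function $c:\{0,1\}^R\to[0,\infty)$, for any $R$, $\varepsilon$-represents some elementary system.*

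**Theorem 3.** *Let $\mathcal L$ have one or two elements.*

*(a) Every periodic schedule is optimal for some elementary system and price, for which its shifts are the only optimal periodic schedules.*

*(b) Given an elementary system, a price and a threshold, all rational and written in binary, it is PSPACE-hard to decide whether $\mathcal J^\star$ is at most the threshold.*

The input dimensions in Theorems 2 and 3 grow with the function being imitated. The last result concerns a single system with scalar inputs. The *regular schedule* of frequency $\rho$ is $\sigma(k)=\lfloor\rho k\rfloor-\lfloor\rho(k-1)\rfloor$.

**Theorem 4.** *Let $\mathcal L$ have one or two elements, and consider an elementary system with excess cost (15). There is a continuous nonincreasing function $\rho:[0,\infty)\to[0,1]$ with the following properties.*

*(a) At price $\gamma$, the regular schedule of frequency $\rho(\gamma)$ is optimal. Every optimal schedule has limiting frequency $\rho(\gamma)$.*

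*(b) The function $\rho$ takes each rational value in $(0,1)$ on an interval of positive length.*

*(c) It also takes each irrational value in $(0,1)$. At these uncountably many prices, no eventually periodic schedule is optimal.*

**Remark 2.** Theorem 2 says that, up to approximation, the only law obeyed by the cost is that more messages do not hurt. For example, two messages a thousand steps apart can be nearly perfect substitutes, although each carries data that would have arrived one step later anyway.

**Remark 3.** Periodic schedules remain nearly optimal. Let $m_R$ be the minimum of $(\Delta(\tau)+\gamma\sum_j\tau_j)/R$ over words of length $R$. By (8), every schedule costs at least $J_c+m_R-\kappa/R$, while repeating a minimizing word costs at most $J_c+m_R+\kappa/R$. The reduction behind Theorem 3(b) has an exponentially small gap, so it does not exclude efficient approximation to a fixed relative accuracy.

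## VI. Numerical Example

The system behind (15) has five states per player. For a periodic schedule, let $\bar z$ be the mean of the periodic solution of (16). Substitution in (15) shows that the excess cost per step is $2(\bar z-1)$. Table I lists the results for several schedules.

**Table I. Cost per step above $J_c$**

| Repeated word | Frequency | Excess control cost | Total at $\gamma=13/6$ |
|---|---|---|---|
| 0 | 0 | 2 | 2.0000 |
| 100 | 1/3 | 10/9 | 1.8333 |
| 10100 | 2/5 | 82/85 | 1.8314 |
| 10 | 1/2 | 3/4 | 1.8333 |
| 1100 | 1/2 | 4/5 | 1.8833 |
| 110 | 2/3 | 10/21 | 1.9206 |
| 1 | 1 | 0 | 2.1667 |

The words 10 and 1100 send equally many messages per step but have different costs. This cannot happen under state feedback. At the chosen price, 10 and 100 tie, and their concatenation beats both. This reflects the strict convexity used to prove Theorem 4.

## VII. Conclusion

The coupling of successive gains found in [3] governs how the reverse links should be scheduled. Without it, a fixed graph is optimal. Switching all three links cuts the coupling and leads to equally spaced messages. Switching one or two leaves it intact, and the problem can then be aperiodic or PSPACE-hard. We have not determined whether aperiodicity occurs with rational data and a rational price, or whether the exact threshold problem is decidable. Independent disturbances and measurement-dependent schedules also remain to be studied.

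## VIII. Appendix

### A. Preliminaries

**Proposition 1** ([13]). *The following problem, periodic satisfiability, is PSPACE-complete. Given a formula $\Phi(X,X')$ in conjunctive normal form, with $X,X'\in\{0,1\}^n$, is there a sequence $(X(j))_{j\in\mathbb Z}$ such that $\Phi(X(j),X(j+1))$ holds for all $j$?*

The next proposition is a form of Hajek's inequality [11]. We include a proof.

**Proposition 2.** *Let $f$ be submodular in the heights. Let $h$ be a random height vector with $h_0=0$ and mean $\bar h$, and let $\theta$ be uniform on $[0,1)$. Then*

$$
\mathbf E\{f(h)\}\ge\mathbf E\{f(\lfloor\bar h_0+\theta\rfloor,\dots,\lfloor\bar h_N+\theta\rfloor)\}.
$$

*Proof.* Among the laws on words that have the given mean and minimize $\mathbf E\{f\}$, choose one that minimizes the mean of $q(h)=\sum_{i<j}(h_i-h_j)^2$.

Suppose $h$ and $h'$ are in its support and two entries of $h-h'$ differ by at least 2. Add an integer constant to $h'$ so that $h-h'$ takes both signs. Move a small equal mass from the words of $h,h'$ to those of $h\vee h',h\wedge h'$. The mean word is unchanged and $\mathbf E\{f\}$ does not increase. The mean of $q$ strictly decreases, because all mixed partial derivatives of $q$ equal $-2$. This is a contradiction.

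Hence, with $h_0=h'_0=0$, the entries of $h-h'$ all lie in $\{0,1\}$ or all lie in $\{0,-1\}$. So the support is a chain, and each $h_i$ has the law of $\lfloor\bar h_i+\theta\rfloor$. A law supported on a chain is determined by its marginals. The minimizing law is therefore the one on the right-hand side. ∎

### B. Proof of Lemma 1

Since $B$ and $C$ are block diagonal, only $u_i(k-1)$ and $u(0:k-2)$ can affect $\mathcal I_i(k)$. The information used by these inputs is contained in $\mathcal I_i(k)$. The problem is thus partially nested for every schedule, and a linear controller is optimal [1]. Write it as

$$
u(k)=F(k)y(k)+G(k)y(k-1)+f_k(y(0:k-2)).
$$

Here $F(k)$ is block diagonal, and $[G(k)]_{i,i+1}=0$ when link $i$ is off.

Completion of squares and Kalman filtering [14] express the cost as

$$
\mathbf{Tr}\{SP\}+(N+1)J_c+\sum_{k=0}^N\mathbf E\big\{|H^{1/2}(u(k)-L\hat x(k|k))|^2\big\}.
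$$

The innovations $\tilde y(k)=y(k)-C\hat x(k|k-1)$ are white with covariance $Y$, and $\hat x(k|k)=\hat x(k|k-1)+M\tilde y(k)$. Modulo linear functions of $y(0:k-2)$,

$$
\begin{aligned}
\hat x(k|k-1)&\equiv(K+BF(k-1))\tilde y(k-1),\\
u(k)-L\hat x(k|k)&\equiv(F(k)-LM)\tilde y(k)+D(k)\tilde y(k-1),
\end{aligned}
$$

where $D(k)=G(k)+(F(k)C-L)(K+BF(k-1))$. At $k=0$ the term in $\tilde y(k-1)$ is absent.

The omitted function is independent of the two innovations, and $f_k$ can be chosen to cancel it. This leaves the objective (6). Since $F(k)CBF(k-1)$ is block diagonal, the restriction on $G(k)$ is equivalent to (7). ∎

### C. Proof of Lemma 2

Nonnegativity is clear, and switching a link on only removes constraints.

After $D$ is eliminated, (6) is a sum of one strictly convex quadratic in each $F(k)$ and one of two convex quadratics in each pair $(F(k-1),F(k))$. Its Hessian $Z$ is block tridiagonal, with $\underline\lambda I\preceq Z\preceq\bar\lambda I$ for positive constants independent of the word. The series

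$$
Z^{-1}=\bar\lambda^{-1}\sum_{j\ge0}(I-Z/\bar\lambda)^j
$$

shows that blocks at distance $d$ from the diagonal have norm at most $\underline\lambda^{-1}(1-\underline\lambda/\bar\lambda)^d$; compare [15]. The optimal gains are therefore uniformly bounded.

Restricting the optimizer for $\tau\tau'$ to its two parts counts one term twice. Joining the optimizers for $\tau$ and $\tau'$, with the first gain of the latter dropped, changes two terms. All these terms are bounded, which proves (8).

For (9), cut $\sigma(1:N)$ into blocks of length $R$, apply (8), and average over the $R$ possible offsets. ∎

### D. Proof of Lemma 3

Let $\alpha,\beta,g$ be the block matrices with the given entries in positions $(i,i+1)$ and zeros elsewhere. Then $\alpha^2=0$ and $\beta^3=0$. For small $\epsilon>0$, set

$$
X=I+\alpha\alpha^T,\quad\Sigma=Y-\epsilon X,\quad T=\alpha Y\Sigma^{-1},\quad\Pi=\Sigma-\Sigma Y^{-1}\Sigma,\quad V=Y-\Sigma-T\Pi T^T.
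$$

We have $Y\Sigma^{-1}Y=Y+\epsilon X+\epsilon^2X\Sigma^{-1}X$ and $X-\alpha X\alpha^T=I$. Hence

$$
V=\epsilon I-\epsilon^2\alpha X\Sigma^{-1}X\alpha^T.
$$

For small $\epsilon$, the matrices $\Sigma,\Pi,V$ are positive definite and $\Pi=O(\epsilon)$.

Let $n(k)$ be white with covariance $\Sigma$. Take the state $x=(\xi,\xi',\omega,\omega',\bar u)$, with

$$
\xi^+=n,\quad\xi'^+=Tn,\quad\omega^+=\xi,\quad\omega'^+=\xi',\quad\bar u^+=u,\qquad y=\xi+\omega'+v,
$$

where $+$ denotes the next time step. Player $i$ owns the $i$th block of each of the five parts. Then $A,B,C$ are block diagonal and $A$ is nilpotent.

Let $P$ be the covariance of $(\xi,T\xi,\omega,T\omega,0)$, where $\xi$ and $\omega$ are independent with covariances $\Sigma$ and $\Pi$. If the prediction error has covariance $P$, the innovation has covariance $\Sigma+T\Pi T^T+V=Y$. The next error in $\omega$ has covariance $\Sigma-\Sigma Y^{-1}\Sigma=\Pi$, and the next error in $\omega'$ is $T$ times that error. So $P$ solves the filter Riccati equation. Listing block rows,

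$$
M=(\Sigma;\ T\Sigma;\ \Pi T^T;\ T\Pi T^T;\ 0)\,Y^{-1},\qquad K=(0;\ 0;\ \Sigma Y^{-1};\ \alpha;\ 0).
$$

Use the stage cost $(u-Lx)^TH(u-Lx)$ with

$$
Lx=\beta\bar u+gY\Sigma^{-1}(\omega-\Pi T^T\Sigma^{-1}\xi).
$$

Then $S=0$ solves the control Riccati equation and returns this $L$ and $H$. The matrices $A+BL$ and $A-KC$ are block triangular in a suitable order, with diagonal blocks among $0$, $\beta$ and $-\alpha$. Both solutions are therefore stabilizing.

Direct multiplication gives $CK=\alpha$, $LB=\beta$, $LK=g$ and $LM=0$. Finally, $J_c\le\mathbf{Tr}\{HLPL^T\}=O(\epsilon)$. ∎

### E. Proof of Lemma 4

Let $\phi=(\phi_0,\dots,\phi_R)$, where each part has the dimension of $z$. For $t\ge1$ define

$$
U\phi=(0,t\phi_0,\phi_1,\dots,\phi_{R-1}),\qquad\Gamma\phi=t^{-1}(\Gamma_1\phi_1,\dots,\Gamma_R\phi_R).
$$

Apply Lemma 3 with (11), $g_1=(b_1,\dots,b_R)$, $g_2=0$ and

$$
H=\mathbf{diag}\Big(\frac{I}{1-r^2},\begin{bmatrix}I&-rI\\-rI&I\end{bmatrix}\Big),\quad\alpha_2=\frac{r^2}{1-r^2},\quad\beta_2=\frac{U}{1-r^2},\quad\beta_1=r^2\Gamma.
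$$

Then $\Omega_{11}=I$, $\Omega_{12}=0$ and $\Omega_{22}=(1-r^2)^{-2}I$. Put $\phi=r^2F_2$, $\nu=F_3-\phi$ and $\delta=r^{-4}-1$. Choose $r$ so that $\delta\le t^{-4}$. The $k$th term of (10) becomes

$$
\delta|\phi(k)|^2+|\nu(k)|^2+|\phi(k)-U\phi(k-1)-U\nu(k-1)|^2+(1-\sigma(k))|\Gamma\phi(k-1)+g_1|^2.
$$

Eliminating $\nu$ leaves the residual $\phi(k)-U\phi(k-1)$ with the diagonal weight $(I+UU^T)^{-1}$.

The problem now splits into independent groups of variables. Group $k$ consists of $z_0=\phi_0(k-1)$ and $z_j=\phi_j(k+j-1)/t$ for $1\le j\le R$. With $\tau=\sigma(k+1:k+R)$, its optimal value $c_t(\tau)$ is the minimum of

$$
\begin{aligned}
&\delta\Big(|z_0|^2+t^2\sum_{j=1}^R|z_j|^2\Big)+|z_0|^2+\frac{t^2}{1+t^2}|z_1-z_0|^2\\
&\qquad+\frac{t^2}2\sum_{j=1}^{R-1}|z_{j+1}-z_j|^2+\sum_{j=1}^R(1-\tau_j)|\Gamma_jz_j+b_j|^2 .
\end{aligned}
$$

A bounded number of groups are cut by the ends of the horizon, and each contributes between $0$ and $|g_1|^2$. Thus (13) holds with $c'=J_c+c_t$.

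Let $z$ be optimal in (12). Taking $z_0=z/2$ and $z_j=z$ gives

$$
c_t\le(1+3R/t^2)\,\hat c .
$$

Conversely, the optimizer for $c_t$ satisfies $|z_j-z_1|^2\le2Rc_t/t^2$. Using $z_1$ in (12), together with $|z_0|^2+|z_1-z_0|^2\ge\frac12|z_1|^2$ and the triangle inequality, gives

$$
\sqrt{\hat c}\le\Big(\sqrt{1+t^{-2}}+t^{-1}\big(2R\textstyle\sum_j\mathbf{Tr}\{\Gamma_j^T\Gamma_j\}\big)^{1/2}\Big)\sqrt{c_t}.
$$

The lemma follows by taking $t$ large and then $J_c$ small. ∎

### F. Proof of Lemma 5

For a family $\mathcal F=\{\mathcal S_1,\dots,\mathcal S_m\}$ of subsets of $\{1,\dots,R\}$, let $\chi_{\mathcal F}(\tau)=1$ if $\tau$ vanishes on some $\mathcal S_i$, and $0$ otherwise. Decomposing the given function into its level sets writes it as a nonnegative combination of functions $\chi_{\mathcal F}$ with all $\mathcal S_i$ nonempty. The class (12) is closed under sums, by stacking variables. It therefore suffices to approximate $\frac12\theta^2\chi_{\mathcal F}$ for $\theta>0$.

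Choose $j_i\in\mathcal S_i$ and a large $s$. Let $z$ have coordinates $z_*$ and $z_{ij}$, for $j\in\mathcal S_i\setminus\{j_i\}$. Attach the residual $s^2z_{ij}$ to position $j$, and the residual

$$
s\Big(z_*+s\sum_jz_{ij}-\theta\Big)
$$

to position $j_i$. The residuals attached to position $j$ form the vector $\Gamma_jz+b_j$.

Suppose $\chi_{\mathcal F}(\tau)=0$. For each $i$ with $\tau_{j_i}=0$, pick $j\in\mathcal S_i$ with $\tau_j=1$ and set $z_{ij}=\theta/s$. Set all other coordinates to zero. Every charged residual vanishes, so $\hat c(\tau)\le m\theta^2/(2s^2)$.

Suppose instead that $\tau$ vanishes on $\mathcal S_i$. The number $\theta$ equals $z_*$ plus $s^{-1}$ times a signed sum of the residuals of $\mathcal S_i$, all of which are charged. Cauchy–Schwarz gives $\theta^2\le(2+R/s^2)\hat c(\tau)$. Taking $z_*=\theta$ and all other coordinates zero gives $\hat c(\tau)\le\theta^2/2$.

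Letting $s\to\infty$ completes the proof. ∎

### G. Proof of Lemma 6

In (10), write each term $e^T\Omega^{-1}e$ as $\max_p(-2p^Te-p^T\Omega p)$. The components of $p$ for links 1 and 2 are $\lambda_k$ and $\mu_k$, and they are zero for links that are on. The resulting quadratic is strictly convex in $F$ and strictly concave in the multipliers, so the minimum and maximum can be exchanged.

The terms containing $F(k)$ are

$$
F_2^2+F_3^2-2r^2F_2F_3-2t(\mu_kF_2-\mu_{k+1}F_3).
$$

Their minimum is

$$
-\frac{t^2}{1-r^4}\Big((1-r^2)(\mu_k^2+\mu_{k+1}^2)+r^2(\mu_{k+1}-\mu_k)^2\Big).
$$

Summing over $k=0,\dots,N$ gives (14). ∎

### H. Proof of Lemma 7

Extend (15) to $\tau\in[0,1]^N$. Evaluating (16) at a largest and a smallest $z_k$ shows that $1\le z_k\le2$. Let $Z$ be the tridiagonal matrix with diagonal $3+\tau_k$ and off-diagonal entries $-1$. Differentiation gives

$$
\frac{\partial\Delta}{\partial\tau_k}=-z_k^2,\qquad\frac{\partial^2\Delta}{\partial\tau_k\partial\tau_l}=2z_kz_l[Z^{-1}]_{kl}.
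$$

Let $\psi^-$ and $\psi^+$ solve the homogeneous form of (16), with $\psi^-_0=\psi^+_{N+1}=0$ and $\psi^-_1=\psi^+_N=1$. Then

$$
[Z^{-1}]_{kl}=\psi_k^-\psi_l^+/\det Z\qquad(k\le l).
$$

By induction, the ratios $\psi^-_{k+1}/\psi^-_k$ and $\psi^+_{k-1}/\psi^+_k$ lie in $[5/2,4]$ for $1\le k\le N$. Since $[Z^{-1}]_{ll}\ge1/Z_{ll}\ge1/4$, it follows that $[Z^{-1}]_{kl}\ge4^{-(l-k+1)}$. The ratios and the bounds on $z$ also give

$$
z_{i+1}\psi^-_{i+1}-z_i\psi^-_i\ge\tfrac15\psi^-_{i+1},\qquad z_j\psi^+_j-z_{j+1}\psi^+_{j+1}\ge\tfrac15\psi^+_j.
$$

Thus, for $0\le i<j\le N$,

$$
\frac{\partial^2\Delta}{\partial h_i\partial h_j}=-\frac{2}{\det Z}\big(z_{i+1}\psi^-_{i+1}-z_i\psi^-_i\big)\big(z_j\psi^+_j-z_{j+1}\psi^+_{j+1}\big)\le-\frac2{25}[Z^{-1}]_{i+1,j}\le-2c_{j-i}.
$$

The function in the lemma therefore has nonpositive mixed partial derivatives.

The vectors $h\wedge h'$, $h$, $h'$ and $h\vee h'$ are the vertices of a parallelogram inside the convex set $\{0\le h_k-h_{k-1}\le1\}$. Its two edge vectors are nonnegative and have disjoint supports. Integrating the mixed derivative over it proves submodularity. ∎

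### I. Proof of Theorem 1

(a) If all $\alpha_i$ vanish, the constraints at time $k$ involve no gain other than $F(k-1)$. If all $\beta_i$ vanish, they involve no gain other than $F(k)$. In both cases (6) separates over time. Up to a constant, the total cost is then a sum of one fixed function of the individual letters $\sigma(k)$, so a constant schedule is optimal. Under state feedback $K=A$, and $\alpha_i=[A]_{i,i+1}=0$.

(b) When $\sigma(k)=1$ there is no constraint at time $k$. Hence $\Delta(\sigma(1:N))=\sum_jf(\ell_j)$, where the ones cut $\{0,\dots,N\}$ into segments of lengths $\ell_j$. There is one more segment than there are ones, so

$$
\Delta(\sigma(1:N))+\gamma\sum_{k=1}^N\sigma(k)\ge(N+1)\inf_\ell\frac{f(\ell)+\gamma}{\ell}-\gamma.
$$

Using the links every $\ell$ steps costs $J_c+(f(\ell)+\gamma)/\ell$. By (8), this converges as $\ell\to\infty$ to the cost of never using them. If the infimum is not attained, it equals this limit.

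(c) Rotate the labels so that $2\in\mathcal L$, and use Lemma 6 with $\eta=g_1=0$ and $g_2=\sqrt a$. The schedule $\sigma\equiv1$ costs at least the price 1. For $\sigma\equiv0$, the choice $\mu_1=\dots=\mu_N=1/\sqrt a$ in (14) gives $\Delta\ge N-O(1)$.

Now use the links every $\ell$ steps. On each segment $\mu$ starts at zero, so $\sum|\mu_k|\le\ell^{3/2}(\sum(\mu_{k+1}-\mu_k)^2)^{1/2}$. Each segment therefore contributes at most $\ell^3a/b$ to (14), and

$$
\mathcal J\le J_c+1/\ell+\ell^2a/b.
$$

As $t\to\infty$, $a/b\to2(1-r^2)/r^2$. Choose $\ell$ large, then $r$ near 1, then $t$ large, and finally $J_c$ small. ∎

### J. Proof of Theorem 2

For (a), take $R\ge\kappa/\varepsilon$ and $c=J_c+\Delta/R$, and apply (5) and (9).

For (b), apply Lemmas 5 and 4 to $c-c(1,\dots,1)$. To restore the constant, give one player an additional independent white state that is neither measured nor controlled, with unit weight and variance $c(1,\dots,1)$. The resulting system satisfies (13) with $\max|c'-c|\le\varepsilon$. ∎

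### K. Proof of Theorem 3

A *pattern* is a pair $(\mathcal S,\mathcal T)$ of disjoint subsets of $\{1,\dots,R\}$. A window $\tau$ *matches* it if $\tau=0$ on $\mathcal S$ and $\tau=1$ on $\mathcal T$. Patterns are the partial words of [16], where avoiding them was shown to be NP-hard. In the notation of the proof of Lemma 5,

$$
\mathbf 1\{\tau\text{ matches}\}+\sum_{j\in\mathcal T}(1-\tau_j)=\chi_{\{\mathcal S\}\cup\{\{j\}:j\in\mathcal T\}}(\tau)+\sum_{j\in\mathcal T}\chi_{\{\{i,j\}:i\in\mathcal T,\,i<j\}}(\tau).\tag{17}
$$

Indeed, if $\tau$ has $m\ge1$ zeros in $\mathcal T$, both sides equal $m$. Otherwise both indicate whether $\tau$ vanishes on $\mathcal S$. If $\mathcal S$ is empty, the first term on the right is the constant 1.

Given a list of patterns, let $o(\tau)$ count those that $\tau$ matches. Apply the construction of Theorem 2(b) to twice the sum of (17) over the list, term by term, and set $\gamma=2\sum|\mathcal T|$. Up to boundary terms, the price cancels the part of the cost that is linear in $\tau$. Hence, for any $\varepsilon>0$, there is an elementary system with

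$$
J_N(\sigma)+\gamma\sum_{k=1}^N\sigma(k)=\sum_{k=0}^{N-1}c''(\sigma(k+1:k+R))+O(1),\qquad\max|c''-\gamma-2o|\le\varepsilon.\tag{18}
$$

We take $\varepsilon=2^{-R-2}$.

(a) Let the given schedule have least period $\ell$, and put $R=\ell+1$. List as patterns all words of length $R$ that do not occur in it. Schedules are walks in the graph whose vertices are the words of length $\ell$ and whose edges are the words of length $R$, with weights $c''$.

The unlisted edges form one simple cycle, whose mean weight is at most $\gamma+\varepsilon$. Every other simple cycle contains a listed edge and has length at most $2^\ell$. Its mean weight is at least $\gamma+2^{1-\ell}-\varepsilon$, which is larger. Every finite walk splits into simple cycles and a path of bounded length, and every closed walk splits into simple cycles. This proves (a).

(b) Take an instance of Proposition 1, and assume without loss of generality that no clause is empty or tautological. Represent the value $p\in\{0,1\}$ of the $i$th variable by the symbol $a=2i-p$ and the code word

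$$
1\,0^a\,1\,0^{5n-a}.
$$

All code words have length $5n+2$. The first run of zeros has length at most $2n$, and the second has length at least $3n$. With $R=2n(5n+2)$, list the following patterns.

1. The word $0^{5n}$.
2. All words $1\,0^q\,1\,0^{q'}1$ with $0\le q,q'<5n$, except those with $(q,q')=(a,5n-a)$ or $(q,q')=(5n-a,a')$. Here $a$ is any symbol, and $a'$ is a symbol of the cyclically next variable.
3. For each clause, the code words that falsify its literals, placed in slot $i$ for $X_i$ and slot $n+i$ for $X_i'$. Slots have length $5n+2$, and the other slots are left unspecified.

A two-sided sequence avoids the first two kinds exactly when it is a concatenation of code words running cyclically through the variables. In such a sequence a code word can occur only at a slot boundary, because its first run of zeros is short. A pattern of the third kind therefore occurs exactly when a clause is violated. So the instance is satisfiable if and only if some two-sided sequence avoids the whole list.

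If such a sequence exists, (18) gives $\mathcal J^\star\le\gamma+\varepsilon$. If none exists, any $2^R+1$ consecutive windows contain a match. Otherwise two of them would coincide, and repeating the stretch between them would avoid the list. In that case

$$
\mathcal J^\star\ge\gamma+\frac{2}{2^R+1}-\varepsilon\ge\gamma+3\varepsilon.
$$

The threshold $\gamma+2\varepsilon$ separates the two cases.

It remains to bound the size of the system. The list and the families in (17) have polynomial size, so all dimensions are polynomial. The weight 2 corresponds to $\theta=2$ in Lemma 5. Choose $s$, $t$, $r$ and the parameter $\epsilon$ of Lemma 3 in this order. The bounds in the proofs of Lemmas 3–5 are polynomial in the dimensions, in the norms of the data chosen earlier, and in the norm of $Y^{-1}$. Each parameter can thus be a rational number with polynomially many bits. The system matrices are obtained from them by a fixed number of matrix sums, products and inversions. ∎

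### L. Proof of Theorem 4

For a stationary law $\pi$ of a binary sequence, (8) shows that

$$
\bar\Delta(\pi)=\lim_{R\to\infty}\frac1R\mathbf E_\pi\{\Delta(\tau_1\cdots\tau_R)\}
$$

exists, and that the $R$th term is within $\kappa/R$ of the limit.

Given a schedule, every sequence of horizons has a subsequence along which the frequencies of all words converge. The limits define a stationary law, which we call a *limit law* of the schedule. By (5) and (9),

$$
\mathcal J(\sigma)=J_c+\sup_\pi\big(\bar\Delta(\pi)+\gamma\,\mathbf E_\pi\{\tau_1\}\big),\tag{19}
$$

where $\pi$ ranges over the limit laws of $\sigma$.

Let $\pi_\rho$ be the law of the increments of $\lfloor\rho k+\theta\rfloor$, with $\theta$ uniform on $[0,1)$. It is the only limit law of the regular schedule of frequency $\rho$. For irrational $\rho$ this follows from equidistribution. For $\rho=p/q$ in lowest terms, it holds because the increments depend only on $\lfloor q\theta\rfloor$. Put $\Psi(\rho)=\bar\Delta(\pi_\rho)$. This function is continuous, being a uniform limit of continuous functions.

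Let $\Lambda(x)=\mathbf E\{\lfloor x+\theta\rfloor^2\}$, the piecewise linear interpolation of $x^2$ between the integers. Let $\pi$ be stationary with mean $\rho$. Apply Proposition 2 to the function of Lemma 7, divide by the length, and let the length tend to infinity. For every $d\ge1$ this gives

$$
\bar\Delta(\pi)-\Psi(\rho)\ge c_d\Big(\mathbf E_\pi\{(\tau_1+\dots+\tau_d)^2\}-\Lambda(d\rho)\Big)\ge0,\tag{20}
$$

where the last step is Jensen's inequality for $\Lambda$.

Taking $\pi$ in (20) to be a mixture of $\pi_{\rho_1}$ and $\pi_{\rho_2}$ shows that $\Psi(\rho)-c_d\Lambda(d\rho)$ is convex for every $d$. The function $\Lambda(d\rho)$ is convex and has a corner at each multiple of $1/d$. Hence $\Psi$ is convex and has a corner at every rational in $(0,1)$. In particular, it is strictly convex. Since $\Psi\ge0$ and $\Psi(1)=0$, it is also strictly decreasing.

Let $\rho(\gamma)$ be the unique minimizer of $\Psi(\rho)+\gamma\rho$ on $[0,1]$. It is continuous and nonincreasing in $\gamma$. By (19) and (20), the regular schedule of frequency $\rho(\gamma)$ is optimal, and every limit law of an optimal schedule has mean $\rho(\gamma)$. This proves (a).

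A point $\rho_0\in(0,1)$ equals $\rho(\gamma)$ exactly when $-\gamma$ is a subgradient of $\Psi$ at $\rho_0$. Subgradients exist at every such point and are negative. At a rational point they fill an interval of positive length, which proves (b). An eventually periodic schedule has rational frequency, so (c) follows from (a). ∎
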